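# COMMUTING SHIFTS IDENTIFY SLOW TASKS THROUGH UNKNOWN GENERIC HEADS: A THRESHOLD ON THE LABELLED WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a shift, a multi-task model has early labels for its fast tasks and none for its slow ones. When do the labels in hand determine the slow tasks? We let the encoder, the nonlinear task heads and the shifts all be unknown, and allow the latent dimension $k$ to exceed the number of tasks $T$. We assume that the shifts commute and do not repeat, that every latent state is reached by some input, and that the heads are generic. Let $Q$ be the number of labelled task–window pairs minus $T$, and let every task read the whole latent state. If $Q>k$, the exact labelled means determine each slow task's current mean at almost every input. If $Q<k$ and the model is $C^1$, they determine it at almost no input. The case $Q=k$ remains open. When tasks read different factors and the corresponding count holds for each set of factors, a slow task is identified if and only if the fast tasks read every factor it reads. For $C^1$ models and under a stronger count, an estimator that never recovers the factors attains, at almost every input, the rate at which the labelled means are uniformly estimated.

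## 1 INTRODUCTION

A recommender learns today whether its users click, and only weeks later whether they buy. If their behaviour changes in between, the purchase model must be corrected using clicks. Following Anonymous (2027), we call periods of deployment *windows*. A task is *fast* if it already has labels in the current window, and *slow* otherwise.

That paper models the change as a rescaling of shared factors. After a known base is subtracted, task $t$ has mean $w_t^\top(s_e\odot\phi(x))$ in window $e$. It proves that a slow task's shift is identified exactly when the task is *covered*, meaning that each factor it reads is also read by a fast task. The factors are learned from past windows by a tensor decomposition, which uses linear heads and at least as many tasks as factors.

Deployed networks have neither property. A few nonlinear towers read a wide gated layer (Chang et al., 2023). For this case, Anonymous (2027, Appendix E.2) holds the trained network fixed and gives a local analysis. This leaves the basic question open. Many networks fit all the labels seen so far. Must they agree on the slow task?

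We study the model $\mu_{t,e}(x)=g_t(S_e\phi(x))$ with $g_t$, $S_e$ and $\phi$ all unknown. Of the rescaling structure, we keep the fact that the shifts $S_e$ commute. We also assume that they satisfy no further relation, that the encoder is onto, and that the heads are generic. All conclusions hold at almost every input.

Our contributions, under these assumptions, are:

- **Identification.** Coverage is necessary and sufficient once the labelled windows outnumber the latent coordinates in an explicit sense (Theorem 1). Every commuting model with an onto encoder that fits the labelled means then gives the right answer for covered tasks, whatever its dimension or regularity.
- **A matching converse.** For $C^1$ models in which every task reads everything, the count is sharp apart from the case of equality (Theorem 2). With three fast tasks, one slow task and $k=64$, seventeen fully labelled past windows suffice and sixteen do not.
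- **Estimation.** For $C^1$ models and under a stronger count, the slow task's error is at most a constant times the uniform error of the labelled regressions (Theorem 3).

## 2 WHAT COMMUTING SHIFTS LEAVE IN THE LABELS

Fix an input $x$. Call $x_e$ a *stand-in* for $x$ in window $e$ if $S_1\phi(x_e)=S_e\phi(x)$. In window 1, it had the state that $x$ has in window $e$. A stand-in for the current window $\star$ solves the problem, because the missing value $\mu_{t,\star}(x)$ equals the past value $\mu_{t,1}(x_\star)$.

Each fast task gives one equation for $x_\star$, which is too few to fix $k$ coordinates. Commutativity gives many more:

$$\mu_{t,e}(x_f)=\mu_{t,f}(x_e). \tag{1}$$

These equations mention no latent variable. Stand-ins also have stand-ins, and since the order of the shifts does not matter, they fill a lattice. Each lattice site adds $k$ unknowns and, away from the boundary, $Q$ equations. This suggests the threshold $Q=k$.

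The count alone proves nothing. All the equations use the same few heads, and a false solution may revisit latent states. One accidental equality of head values can then satisfy arbitrarily many equations. The main work is to rule this out.

## 3 FROM THE LABELLED MEANS TO THE SLOW TASKS

### 3.1 MODEL AND PROBLEM

**Setting.** The windows are $E=\{1,\dots,m,\star\}$, with $m\ge2$. Task $t$ is labelled in a nonempty set $E_t\subseteq E$. The fast tasks form a nonempty set $D$ and have $E_t=E$. The slow tasks have $\star\notin E_t$. Put

$$q_t=|E_t|-1,\qquad Q=\sum_t q_t .$$

In the *standard schedule*, every task is labelled in every past window, and $Q=T(m-1)+|D|$.

**Model.** The latent space is a finite product $Z=\prod_j Z_j$. Factor $j$ ranges over a nonempty open set $Z_j\subseteq\mathbb R^{k_j}$, with $k_j\ge1$. Write $k(J)=\sum_{j\in J}k_j$, and $k$ for the total dimension. The mean of task $t$, or its logit, less any known base, is

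$$\mu_{t,e}(x)=g_t\big(S_e\phi(x)\big),\qquad \phi:\mathcal X\to Z. \tag{2}$$

The real-valued head $g_t$ depends on a nonempty set $A_t$ of factors, which the task *reads*. The task is *covered* if $A_t\subseteq\bigcup_{d\in D}A_d$. Each shift $S_e$ acts on each $Z_j$ separately, by a locally bi-Lipschitz homeomorphism.

**The assumptions.** Let $R_e=S_eS_\star^{-1}$, and $R^\alpha=R_1^{\alpha_1}\cdots R_m^{\alpha_m}$ for $\alpha\in\mathbb Z^m$. A point $p$ is *free* if $R^\alpha p\ne p$ for all $\alpha\neq0$.

- **(A1) Commuting shifts.** $S_eS_f=S_fS_e$ for all $e,f$.
- **(A2) Overlap.** The encoder $\phi$ is onto.
- **(A3) No repetition.** In each $Z_j$, all but countably many points are free.

Rescalings $S_ez=s_e\odot z$ of $\mathbb R^k$ satisfy (A1). They satisfy (A3) when, for each coordinate $i$, the $m$ numbers $\log|s_{ei}/s_{\star i}|$ are rationally independent, as they are for almost all gains. Translations are another example.

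**Generic heads.** We use the notion of Sauer et al. (1991). Start from any locally Lipschitz heads, such as ReLU towers. Add to each a polynomial of degree at most $N$ in the coordinates it reads, and collect the coefficients in $\theta$.

A statement holds *generically* if, for every sufficiently large $N$ and Lebesgue-almost every $\theta$, it holds at all $x$ with $\phi(x)$ outside a Lebesgue-null set. The perturbation may be arbitrarily small. The model is $C^1$ if the heads, the shifts and the inverse shifts are.

**Problem.** We are given the *labelled means* $\mu_{t,e}$, $e\in E_t$, as functions on $\mathcal X$. An *explanation* consists of a set $Z'$, an onto map $\phi':\mathcal X\to Z'$, commuting bijections $S'_e$ of $Z'$, and functions $g'_t$, such that $g'_t\circ S'_e\circ\phi'=\mu_{t,e}$ for all $e\in E_t$.

An explanation need not be generic, continuous or finite-dimensional, and need not satisfy (A3). Task $t$ is *identified at $x$* if every explanation has $g'_t(S'_\star\phi'(x))=\mu_{t,\star}(x)$.

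### 3.2 WHAT ENOUGH WINDOWS IDENTIFY

**Theorem 1 (Coverage with an unknown network).** *Assume (A1)–(A3). Suppose that every nonempty set $J\subseteq\bigcup_{d\in D}A_d$ satisfies*

$$\sum_{t\text{ covered}:\ A_t\cap J\neq\emptyset} q_t\;>\;k(J). \tag{3}$$

*Then, generically, a slow task is identified at $x$ if and only if it is covered.*

If every task reads everything, condition (3) is $Q>k$. One fast task with $m>k$ past windows is then enough, even for a slow task that was labelled in only one of them.

**The factors need not be identified.** Take $Z=\mathbb R^k$ and translations $R_ep=p+a_e$, with $m\le k$ linearly independent vectors $a_e$. Choose $\xi\ne0$ with $\langle\xi,a_e\rangle\in2\pi\mathbb Z$ for all $e$. For small $\epsilon>0$, the map $\Psi(p)=p+\epsilon\sin\langle\xi,p\rangle\,\xi$ is a nonlinear diffeomorphism that commutes with every $R_e$. The encoder $S_\star^{-1}\Psi S_\star\phi$ and the heads $g_t\circ\Psi^{-1}$ reproduce every mean.

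So $k$ past windows leave the representation undetermined even up to affine maps. On the standard schedule, Theorem 1 identifies the slow tasks from $\lfloor k/T\rfloor+2$.

### 3.3 WHY FALSE STAND-INS CANNOT FIT

Let $\iota_1,\dots,\iota_m$ be the unit vectors of $\mathbb Z^m$, let $\iota_\star=0$, and let $B_r=\{-r,\dots,r\}^m$. A *grid of radius $r$ at $x$* is a family of inputs $(x_\alpha)_{\alpha\in B_r}$ with $x_0=x$ and

$$\mu_{t,e}(x_\alpha)=\mu_{t,f}(x_\beta)\quad\text{whenever } e,f\in E_t \text{ and } \alpha+\iota_e=\beta+\iota_f. \tag{4}$$

This condition involves only labelled means. In terms of the states $p_\alpha=S_\star\phi(x_\alpha)$, it reads

$$g_t(R^{\iota_e}p_\alpha)=g_t(R^{\iota_f}p_\beta). \tag{5}$$

True stand-ins have $p_\alpha=R^\alpha p_0$, so the two arguments are equal. False ones need coincidences, where a head takes one value at different points.

To count these, write $p^j$ for factor $j$ of $p$, and $p^t$ for the factors that $t$ reads. For a finite family of states $(p_\alpha)_{\alpha\in V}$, define

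$$P_t=\{R^{\iota_e}p^t_\alpha:\alpha\in V,\ e\in E_t\},\qquad \rho_t=|P_t|-|g_t(P_t)|,\qquad \rho=\sum_t\rho_t .$$

Let $c_j$ be the number of free orbits in $Z_j$ that contain some $p_\alpha^j$, and put

$$\kappa=\sum_j k_j(c_j-1).$$

Thus $\rho$ counts independent coincidences. Once one state, the *root*, is fixed, $\kappa$ counts the real parameters available to arrange them. For $V=B_r$ we write $P_t(r)$, $\rho_t(r)$, $\rho(r)$ and $\kappa(r)$.

**Lemma 1 (Each coincidence costs a parameter).** *Assume (A1) and (A3), and fix $V$ and its root. Generically, every family with root state $S_\star\phi(x)$ has $\rho\le\kappa$.*

**Lemma 2 (Parameters force more coincidences).** *Assume (A1) and (3), and let every factor be read by a fast task. Put $h=8k(k+1)$ and $\ell=(4k+1)h^2$. Every grid of radius at least $r+\ell$ satisfies*

$$\kappa(r)\le\Big(1-\frac1{2k+2}\Big)\rho(r+\ell).$$

Together, the lemmas show that a single coincidence makes $\kappa(r)$ grow exponentially in $r$. A box in $\mathbb Z^m$ has only polynomially many sites. Hence the centre of a large grid has no coincidence, and its stand-ins are true. The proofs are in Appendices A and B.

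### 3.4 WHY FEWER WINDOWS FAIL

**Theorem 2 (The count is sharp).** *Assume (A1)–(A3). Let the model be $C^1$, with a single $k$-dimensional factor that every task reads, and let $Q<k$. Then, generically, no slow task is identified at $x$. A disagreeing explanation can be chosen with the true latent space, the true shifts, $C^1$ heads, and an encoder that differs from $\phi$ by a compactly supported diffeomorphism.*

Below the threshold, even knowing the shifts does not help. If they are rescalings, the competing model uses the same rescalings. The proof changes the encoder near finitely many points of one orbit and changes the heads to compensate (Appendix C).

On the standard schedule, the two theorems place the transition at

$$T(m-1)+|D|=k.$$

## 4 THE SWAP ESTIMATOR

The grid in Theorem 1 has exponentially many sites in $m$. With more windows, the swap equations (1) suffice, and they involve only $m$ unknown inputs.

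Let $\mathcal X_0$ be a search set whose encodings lie in a compact subset of $Z$. Assume that it contains $x$ and a stand-in for $x$ in every window. Let $\hat\mu_{t,e}$ estimate the labelled means with error at most $\varepsilon$ on $\mathcal X_0$. Set $x_1=x$, and choose $x_2,\dots,x_m,x_\star\in\mathcal X_0$ to minimize, to within $\varepsilon$,

$$\max_t\ \max_{e,f\in E_t}\ |\hat\mu_{t,e}(x_f)-\hat\mu_{t,f}(x_e)|.$$

The *swap estimate* of slow task $t$ is $\hat\mu_{t,1}(x_\star)$.

**Theorem 3 (No loss in rate).** *Assume (A1)–(A3), a $C^1$ model and the standard schedule. For a set $J$ of factors, let $n(J)$ and $n_D(J)$ count the tasks and the fast tasks that read some factor in $J$. Suppose that*

$$m\,n(J)>2k(J)\quad\text{and}\quad m\,n_D(J)>k(J)\qquad\text{for all } J\ne\emptyset. \tag{6}$$

*Then, generically, $|\hat\mu_{t,1}(x_\star)-\mu_{t,\star}(x)|\le C\varepsilon$ for every slow task $t$. The constant $C$ depends on the model, $x$ and $\mathcal X_0$, but not on $\varepsilon$ or the estimates.*

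If every task reads everything and at least half the tasks are fast, condition (6) is $m>2k/T$. This is about twice the identification threshold. The proof is in Appendix D.

## 5 RELATED WORK

**Shared factors.** The fast–slow problem and the notion of coverage are due to Anonymous (2027). Its factor identification needs linear heads and $k\le T$. For generic linear heads, tensor uniqueness extends to $k\le(T-1)(m-1)$ (see Dastidar et al., 2025). Model (2) has no such low-rank structure. Exactly linear heads are a null set in our sense, so our theorems do not replace the linear ones.

**Late outcomes.** Surrogate indices (Athey et al., 2019) assume a stable relation between early and late outcomes. Synthetic interventions (Agarwal et al., 2020) assume a linear span condition. Changes-in-changes (Athey & Imbens, 2006) is the closest nonlinear precedent for stand-ins. It matches units through a scalar latent variable and monotone outcomes. Here the state is a vector and the heads need not be invertible.

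**Identifiable representations.** Nonlinear ICA and causal representation learning recover latent variables from several environments, typically through an injective observation map (Khemakhem et al., 2020; Ng et al., 2026). Ahuja et al. (2022), also with an injective map, identify latents up to transformations that commute with the mechanisms. The example in Section 3.2 is such a transformation. Our heads may reduce $k$ coordinates to two numbers, and the missing mean is identified even where the representation is not.

**Delay embeddings.** Takens (1981), Sauer et al. (1991) and Barański et al. (2020) show that enough generic measurements along an orbit determine the state. Lemma 1 uses their interpolation and dimension count, in a form reminiscent of the predimension inequality of Hrushovski (1993). Our problem also requires finding the unknown shifts without observing any of their iterates. Separating states is a weaker goal: Theorem 2 applies with up to $k+T-1$ labelled pairs, while almost-sure embedding takes $k+1$ measurements.

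**Rigidity.** The converse uses a theorem of Whiteley (1989) on polyhedral scenes, stated in Appendix C.

## 6 CONCLUSION

Under commuting, non-repeating shifts and overlap, generic nonlinear heads pass a shift from the fast tasks to the covered slow tasks once enough windows are labelled. For $C^1$ models in which every task reads everything, the transition occurs where the labelled task–window pairs number $k+T$.

We do not settle the case of equality. Overlap is a strong assumption, since it requires stand-ins to exist among the inputs. The constant in Theorem 3 is not uniform in the input, and we do not show that the swap objective can be minimized efficiently.

## REFERENCES

Anish Agarwal, Devavrat Shah, and Dennis Shen. Synthetic interventions. arXiv:2006.07691, 2020.

Kartik Ahuja, Jason Hartford, and Yoshua Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. In *ICLR*, 2022.

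Anonymous. Shared-factor distribution shift in multi-task learning: Identification and adaptation. Under review at ICLR, 2027.

Susan Athey and Guido W. Imbens. Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74(2):431–497, 2006.

Susan Athey, Raj Chetty, Guido W. Imbens, and Hyunseung Kang. The surrogate index. NBER Working Paper 26463, 2019.

Krzysztof Barański, Yonatan Gutman, and Adam Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020. arXiv:1811.05959.

Jianxin Chang et al. PEPNet: Parameter and embedding personalized network for infusing with personalized prior information. In *KDD*, 2023.

Jeshu Dastidar, Tait Weicht, and Alexander S. Wein. Improving the threshold for finding rank-1 matrices in a subspace. arXiv:2504.17947, 2025.

Ehud Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62:147–166, 1993.

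Ilyes Khemakhem, Diederik Kingma, Ricardo Monti, and Aapo Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

Ignavier Ng, Shaoan Xie, Xinshuai Dong, Peter Spirtes, and Kun Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.

Tim Sauer, James A. Yorke, and Martin Casdagli. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

Floris Takens. Detecting strange attractors in turbulence. In *Lecture Notes in Mathematics* 898, pp. 366–381, 1981.

Walter Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry*, 4:75–95, 1989.

## A HOW MANY COINCIDENCES CAN GENERIC HEADS HAVE?

This appendix proves Lemma 1. Here and below we use three standard facts.

- Polynomials of degree at most $2n-1$ take arbitrary values and gradients at $n$ distinct points.
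- Locally bi-Lipschitz homeomorphisms preserve null sets. So "almost every $\phi(x)$" and "almost every $S_\star\phi(x)$" mean the same. By (A3), we may take the root to be free in every factor.
- Nonempty finite sets $X,Y\subset\mathbb Z^m$ satisfy

$$|X+Y|\ge|X|+|Y|-1. \tag{7}$$

For the last fact, order $\mathbb Z^m$ lexicographically. Then $X+\min Y$ and $\max X+Y$ share exactly one point.

**Lemma A (Too many equations).** *Let a matrix $M(y,p)$ and a vector $v(y,p)$ be locally Lipschitz on an open set of pairs $(y,p)$, with $y\in\mathbb R^a$. Suppose that $M$ has $n>a$ rows, everywhere linearly independent. Then the set of $(\theta,p)$ for which $M(y,p)\theta=v(y,p)$ for some $y$ is null.*

*Proof.* Cover the domain by the finitely many open sets on which a given $n\times n$ minor is nonzero. On each, the equations express $n$ coordinates of $\theta$ as a locally Lipschitz function of $y$, $p$ and the other coordinates. The solutions $(\theta,p)$ therefore lie in a locally Lipschitz image of an open set of dimension $\dim\theta+\dim p-(n-a)$. Such an image is null. □

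*Proof of Lemma 1.* Fix a family. In each factor, choose a representative $p_\alpha^j$ of every free orbit that the family meets, using the root for its own orbit. The family's *pattern* records these choices. For each $\alpha$ and $j$, it also records either the lattice offset of $p_\alpha^j$ from its representative or, if $p_\alpha^j$ is not free, its value.

By (A3), there are countably many patterns. Given the pattern, the family is a locally Lipschitz function of the root $p$ and of the other representatives $y\in\mathbb R^\kappa$.

The number $\rho_t$ is the largest size of a forest on $P_t$ whose edges join points with equal $g_t$. If $\rho>\kappa$, choose such forests with $\kappa+1$ edges in total. Name each vertex by one pair $(\alpha,e)$ that produces it. There are finitely many choices of named forests.

Fix a pattern and named forests. The pairs $(y,p)$ for which the vertices of each forest are distinct form an open set. On that set, the edges impose $\kappa+1$ affine equations on $\theta$. They are independent, because polynomials interpolate at distinct points and a forest has no cycle. Lemma A, a countable union and Fubini's theorem finish the proof. □

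## B WHY DOES ONE COINCIDENCE FORCE MANY?

### B.1 PROOF OF LEMMA 2

*Outline.* An orbit in which the grid takes few values forces about $q_t$ coincidences for each task that reads it. An orbit in which it takes many values forces many coincidences, unless it occupies more than half the box.

Write $B=B_{r+\ell}$ and $\bar\rho=\rho(r+\ell)$. Consider a free orbit in $Z_j$ that contains some $p_\alpha^j$ with $\alpha\in B_r$. Call it *small* if it contains at most $h^2$ distinct values $p_\alpha^j$ with $\alpha\in B$, and *large* otherwise. Let $a_j$ be the number of small orbits.

*Step 1: small orbits.* Fix a task $t$ and a window $f\in E_t$. Put $Y(s)=\{p_\alpha^t:\alpha\in B_s\}$, and let $r\le s<r+\ell$.

If $\alpha\in B_s$ and $e\in E_t$, then $\alpha+\iota_e-\iota_f\in B_{s+1}$. By (5), every point of $P_t(s)$ therefore has the same $g_t$-value as some point of $F=R^{\iota_f}Y(s+1)$. Both $P_t(s)$ and $F$ lie in $P_t(r+\ell)$, so

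$$\rho_t(r+\ell)\ge|P_t(s)\setminus F|.$$

Call a free orbit $O$ in $\prod_{j\in A_t}Z_j$ *stalled at $s$* if $Y(s)\cap O=Y(s+1)\cap O\neq\emptyset$. Identify such an orbit with $\mathbb Z^m$. By (7),

$$|P_t(s)\cap O|\ge|Y(s)\cap O|+q_t=|F\cap O|+q_t .$$

Hence $\rho_t(r+\ell)$ is at least $q_t$ times the number of orbits stalled at $s$.

Now fix $j\in A_t$. For each small orbit in $Z_j$, pick $\alpha\in B_r$ with $p_\alpha^j$ in it. The orbit of $p_\alpha^t$ is free and projects bijectively onto the small orbit. It thus contains at most $h^2$ points of $Y(r+\ell)$, and is stalled at all but at most $h^2$ of the $\ell$ radii. Different small orbits give different orbits for $t$. Averaging over $s$ and maximizing over $j$ gives

$$\rho_t(r+\ell)\ge\Big(1-\frac{h^2}{\ell}\Big)\,q_t\max_{j\in A_t}a_j. \tag{8}$$

Both sides of (3) are integers, so its left side is at least $(1+1/k)\,k(J)$. Summing this over the level sets $J_i=\{j:a_j\ge i\}$, $i\ge1$, gives

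$$\sum_tq_t\max_{j\in A_t}a_j\ge\Big(1+\frac1k\Big)\sum_jk_ja_j. \tag{9}$$

Since $1-h^2/\ell=4k/(4k+1)$, inequalities (8) and (9) yield

$$\sum_jk_ja_j\le\frac{4k+1}{4k+4}\,\bar\rho. \tag{10}$$

*Step 2: clean lines.* Fix $j$ and a fast task $d$ that reads it. Call a point of $P_d(r+\ell)$ *tied* if another point of that set has the same $g_d$-value. There are at most $2\bar\rho$ tied points. Let $H\subset Z_j$ be the set of their $j$th factors.

For a site $\alpha\in B$ and a past window $e$, call the line $\{R_e^ip_\alpha^j:i\in\mathbb Z\}$ *clean* if it misses $H$. We claim that a clean line satisfies

$$p^j_{\alpha+i\iota_e}=R_e^i\,p^j_\alpha\qquad\text{whenever }\alpha+i\iota_e\in B. \tag{11}$$

Indeed, (5) for the windows $e$ and $\star$ gives $g_d(R_ep_\beta)=g_d(p_{\beta+\iota_e})$ at neighbouring sites. So $R_ep_\beta^d$ and $p^d_{\beta+\iota_e}$ are either equal or both tied. If one of them has its $j$th factor on a clean line, they are equal. Induction from $\alpha$ in both directions proves (11).

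*Step 3: large orbits.* Let $O$ be a large orbit with $|H\cap O|<h$. Suppose that a point of $O$ has lines in directions 1 and 2 that both meet $H$. It is then determined by a pair of points of $H\cap O$, so there are fewer than $h^2$ such points. As $O$ is large, some value $p_\alpha^j\in O$ has a clean line. Renumber the directions so that this line has direction 1.

Let $n=2(r+\ell)+1$ be the side of $B$. Let $C_i$ be the set of sites $\beta\in B$ that agree with $\alpha$ beyond coordinate $i$ and satisfy $p_\beta^j=R^{\beta-\alpha}p_\alpha^j$. By (11), $|C_1|=n$.

The lines in direction $i+1$ through the values on $C_i$ are pairwise disjoint, because $O$ is free. Fewer than $h$ of them meet $H$. By (11), $|C_{i+1}|\ge n(|C_i|-h)$. Therefore

$$\frac{|C_m|}{n^m}>1-h\sum_{i\ge1}n^{-i}=1-\frac h{n-1}\ge\frac12 .$$

So $O$ occupies more than half the sites of $B$, and at most one orbit can do that. Every other large orbit contains at least $h$ points of $H$. Hence $Z_j$ has at most $1+2\bar\rho/h$ large orbits.

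*Step 4: conclusion.* By Step 3 and (10),

$$\kappa(r)\le\sum_jk_ja_j+\frac{2k}{h}\bar\rho\le\Big(\frac{4k+1}{4k+4}+\frac1{4k+4}\Big)\bar\rho=\Big(1-\frac1{2k+2}\Big)\bar\rho.\qquad\square$$

### B.2 PROOF OF THEOREM 1

*Step 1: large grids are true at the centre.* Discard the uncovered tasks and the factors that no fast task reads. Assumptions (A1)–(A3) and condition (3) remain true, and every explanation restricts to the remaining tasks.

Put $\lambda=1-1/(2k+2)$. Choose $i$ with $\lambda^ik(2i\ell+3)^m<1$, and set $L=1+i\ell$. Generically, Lemma 1 holds for all the boxes $B_r$ with $r\le L$ and root $0$.

For any grid of radius $L$ at $x$, Lemmas 1 and 2 give $\rho(r)\le\lambda\rho(r+\ell)$ whenever $r+\ell\le L$. Thus

$$\rho(1)\le\lambda^i\rho(L)\le\lambda^i\kappa(L)\le\lambda^ik(2L+1)^m<1,$$

and $\rho(1)=0$.

For a fast task $d$ and a past window $e$, equation (5) gives $g_d(R_ep_{-\iota_e})=g_d(p_0)$. Both arguments, restricted to $A_d$, lie in $P_d(1)$, so they agree on $A_d$. The fast tasks read every remaining factor, and hence $R_ep_{-\iota_e}=p_0$. Every covered slow task therefore satisfies

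$$\mu_{t,e}(x_{-\iota_e})=\mu_{t,\star}(x)\qquad(e\in E_t). \tag{12}$$

*Step 2: every explanation supplies a grid.* Given an explanation, put $R'_e=S'_e(S'_\star)^{-1}$. Since $\phi'$ is onto, we can choose inputs with $x_0=x$ and $\phi'(x_\alpha)=(R')^\alpha\phi'(x)$. For $e\in E_t$, commutativity gives

$$\mu_{t,e}(x_\alpha)=g'_t\big((R')^{\alpha+\iota_e}S'_\star\phi'(x)\big).$$

This depends only on $t$ and $\alpha+\iota_e$, so the inputs form a grid. At $\alpha=-\iota_e$, the right side is the explanation's prediction. By (12), it equals $\mu_{t,\star}(x)$ for every covered slow task.

*Step 3: uncovered tasks.* Return to the full model, and let $t$ read a factor $j$ that no fast task reads. Replace the action of $S_\star$ on $Z_j$ by that of $S_1$. The shifts still commute, and no labelled mean changes.

The argument of $g_t$ in the current window changes in factor $j$, from $p_0^j$ to $R_1p_0^j\ne p_0^j$. Equality of the two predictions is one nontrivial affine condition on $\theta$. By Fubini's theorem, it fails generically. □

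## C WHAT FAILS WITH FEWER WINDOWS?

This appendix proves Theorem 2. We use the independence part of Whiteley's picture theorem. His vertices are our nodes, and his faces are our bodies.

**Theorem (Whiteley, 1989).** *Consider a finite set of incidences $(c,f)$ between bodies $c$ and nodes $f$. Suppose that every nonempty set $\mathcal I$ of these incidences, with bodies $\mathcal C$ and nodes $\mathcal N$, satisfies*

$$|\mathcal I|\le|\mathcal N|+k(|\mathcal C|-1).$$

*Then, for almost every choice of vectors $\nu_f\in\mathbb R^k$, the linear forms $\langle\nu_f,\delta_c\rangle-\eta_f$, one per incidence, are linearly independent in the variables $\delta_c\in\mathbb R^k$ and $\eta_f\in\mathbb R$.*

The usual statement normalizes the last coordinate of each $\nu_f$ to one. Rescaling the forms and the $\eta_f$ gives the version above.

*Proof of Theorem 2. Outline.* We find a finite set of sites with more unknowns than equations, and show that its equations stay independent after we prescribe a change in the slow prediction. We then solve them smoothly near one orbit.

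Fix a slow task $t^\circ$. Write $I_t=\{\iota_e:e\in E_t\}$, $I=\{\iota_e:e\in E\}$ and $G_{t,\beta}=g_t\circ R^\beta$.

*Step 1: the sites.* For finite $V\subset\mathbb Z^m$, put

$$\Phi(V)=\sum_t\sum_{\beta\in\mathbb Z^m}\min\{q_t,\ |(\beta-I_t)\cap V|\}.$$

For large $r$, we have $\Phi(B_r)\le Q|B_{r+1}|<k|B_r|$. Choose $V$ minimal under inclusion with $\Phi(V)<k|V|$. It is nonempty, and after a translation it contains $0$.

The bodies are the sites of $V$, together with one body $\infty$ that consists of all other sites. The nodes are the pairs $(t,\beta)$ with $\beta\in V+I$. A body is incident to $(t,\beta)$ if it contains a site of $\beta-I_t$.

*Step 2: the count.* For a set $\mathcal C$ of at least two bodies, let

$$X(\mathcal C)=\sum_{\text{nodes}}\big(\#\{\text{incident bodies in }\mathcal C\}-1\big)_+ .$$

We claim that $X(\mathcal C)<k(|\mathcal C|-1)$. If $\mathcal C\subseteq V$, then (7) gives

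$$X(\mathcal C)=\sum_t\big((q_t+1)|\mathcal C|-|\mathcal C+I_t|\big)\le Q(|\mathcal C|-1),$$

which suffices because $Q<k$.

Otherwise $\mathcal C=(V\setminus V')\cup\{\infty\}$ for some $V'\subsetneq V$. Consider a node with $a$ sites in $V'$ and $b$ sites in $V\setminus V'$. It contributes $b$ if it has a site outside $V$, and $(b-1)_+$ if not. In both cases, this equals $\min(q_t,a+b)-\min(q_t,a)$. By minimality of $V$,

$$X(\mathcal C)=\Phi(V)-\Phi(V')<k|V|-k|V'|=k(|\mathcal C|-1).$$

Now add one incidence, between the body $0$ and the node $(t^\circ,0)$. It is new, because $0\notin I_{t^\circ}$. An incidence set with at least two bodies has

$$|\mathcal I|-|\mathcal N|\le X(\mathcal C)+1\le k(|\mathcal C|-1).$$

One with a single body has $|\mathcal I|=|\mathcal N|$. So Whiteley's condition holds.

*Step 3: local solutions.* Let $p=S_\star\phi(x)$ be free. The points $R^\beta p$ are distinct, so the gradients $\nu_{t,\beta}=\nabla G_{t,\beta}(p)$ form an onto affine function of $\theta$. By Fubini's theorem, Whiteley's forms are generically independent at these gradients. The linear map they define is then onto.

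It stays onto when we impose $\delta_\infty=0$. Indeed, subtracting $\delta_\infty$ from every $\delta_c$, and $\langle\nu_f,\delta_\infty\rangle$ from every $\eta_f$, changes none of the forms.

With $\delta_\infty=0$, consider the system

$$G_{t,\beta}(u+\delta_c)=G_{t,\beta}(u)+\eta_{t,\beta}\quad\text{for each original incidence}, \tag{13}$$

$$g_{t^\circ}(u+\delta_0)=g_{t^\circ}(u)+\eta_{t^\circ,0}+\tau. \tag{14}$$

At $\tau=0$, it is solved by $(\delta,\eta)=0$ for every $u$. At $u=p$, its derivative in $(\delta,\eta)$ is the onto map above. Restrict $(\delta,\eta)$ to a complement of that map's kernel. The implicit function theorem gives a $C^1$ solution $\delta(u,\tau),\eta(u,\tau)$ near $(p,0)$, which vanishes at $\tau=0$.

*Step 4: a second network.* Choose a ball $\Omega$ about $p$ so small that this solution is defined near $\overline\Omega\times\{0\}$ and the sets $R^\gamma\Omega$, $\gamma\in V+I-I$, are disjoint. Let $\chi$ be smooth and compactly supported in $\Omega$, with $\chi(p)=1$. For small $\epsilon>0$, put

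$$\psi_\alpha(u)=u+\delta_\alpha(u,\epsilon\chi(u)),\qquad\alpha\in V.$$

Each $\psi_\alpha$ is $C^1$-close to the identity and equals it off the support of $\chi$. It is therefore a diffeomorphism of $\Omega$.

For $u\in\Omega$, $\alpha\in V$ and $\beta\in V+I$, define

$$\Psi(R^\alpha u)=R^\alpha\psi_\alpha(u),\qquad g'_t(R^\beta u)=g_t(R^\beta u)+\eta_{t,\beta}(u,\epsilon\chi(u)).$$

Elsewhere, let $\Psi$ be the identity and $g'_t=g_t$. We claim that

$$g'_t(R^{\iota_e}y)=g_t(R^{\iota_e}\Psi(y))\qquad(y\in Z,\ e\in E_t). \tag{15}$$

If $R^{\iota_e}y$ lies in no $R^\beta\Omega$ with $\beta\in V+I$, neither side has changed. Otherwise $y=R^\alpha u$, with $u\in\Omega$ and $\alpha=\beta-\iota_e$. If $\alpha\in V$, then (15) is equation (13) for the body $\alpha$. If not, then $\Psi(y)=y$ by disjointness, and (15) is equation (13) for the body $\infty$.

By (15), the encoder $\phi'=S_\star^{-1}\Psi^{-1}S_\star\phi$, the heads $g'_t$ and the true shifts form an explanation. Put $u=\psi_0^{-1}(p)$. By (14), its prediction at $x$ is

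$$g'_{t^\circ}(u)=\mu_{t^\circ,\star}(x)-\epsilon\chi(u).$$

Finally, $\chi(u)\ne0$. Otherwise $\psi_0(u)=u$, so $u=p$, where $\chi$ equals one. □

## D WHY IS THE SWAP ESTIMATOR STABLE?

*Proof of Theorem 3. Outline.* The swap equations have a unique latent solution, and their derivative there is injective. Compactness turns this into a linear error bound.

Put $u_e=R^{-\iota_e}S_\star\phi(x_e)$, and again let $G_{t,\beta}=g_t\circ R^\beta$. The exact swap equations are

$$G_{t,\iota_e+\iota_f}(u_e)=G_{t,\iota_e+\iota_f}(u_f)\qquad(e\ne f\text{ in }E_t). \tag{16}$$

The point $u_1$ is fixed by $x$. True stand-ins have $u_e=u_1$ for all $e$.

*Step 1: the past stand-ins are unique.* Take a solution of (16) in $Z$. We apply Lemma 1 to the states $R^{\iota_e}u_e$, $e=1,\dots,m$, with root $e=1$.

Fix $t$, and let $c$ be the number of free orbits containing some $u_e^t$. Order each of these orbits lexicographically, and choose as its *leader* a window $e$ with $u_e^t$ largest. Give the point $R^\gamma u_e^t$ *height* $\gamma$.

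For each leader $e$ and each past window $f$ with $u_f^t$ in a different orbit, draw the arrow

$$R^{\iota_e+\iota_f}u_e^t\ \longrightarrow\ R^{\iota_e+\iota_f}u_f^t .$$

It joins distinct points of $P_t$ with equal $g_t$. There are at least $(c-1)m$ arrows, and their starting points are distinct. Every cycle of the underlying multigraph is therefore directed.

By the choice of leaders, height does not increase along an arrow between free orbits. It is thus constant on a cycle. The height $\iota_e+\iota_f$ determines the pair $\{e,f\}$, so a cycle consists of the two arrows of one pair of leaders.

Delete one arrow for each pair of leaders. What remains is a forest, and since $c\le m$,

$$\rho_t\ge(c-1)m-\binom c2\ge\frac m2(c-1)\ge\frac m2\max_{j\in A_t}(c_j-1).$$

Summing the first condition in (6) over level sets, as in (9), gives

$$\sum_t\frac m2\max_{j\in A_t}(c_j-1)>\sum_jk_j(c_j-1)\quad\text{unless every }c_j=1. \tag{17}$$

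Lemma 1 now forces $\kappa=\rho=0$. Equation (16) with $f=1$ then gives $u_e^t=u_1^t$ for every task. By (6) every factor is read, so $u_e=u_1$.

*Step 2: the current stand-in is unique.* Add $u_\star$ to the family, and let $J$ be the set of factors on which $u_\star\ne u_1$. Then $\kappa\le k(J)$.

For each fast task $d$ that reads a factor in $J$, draw the $m$ arrows $R_eu_1^d\to R_eu_\star^d$. They join distinct points with equal $g_d$, and their starting points are distinct. A cycle would require $u_\star^d=R^\gamma u_1^d$ with $\gamma\ne0$. Every arrow would then translate a free orbit by $\gamma$, so no cycle could close.

Hence $\rho\ge m\,n_D(J)$. By (6) and Lemma 1, $J$ is empty.

*Step 3: the derivative is injective.* At the true solution, the linearization of (16) is

$$\langle\nu_{t,ef},\ \delta_e^t-\delta_f^t\rangle=0,\qquad \delta_1=0,$$

where $\nu_{t,ef}$ is the gradient of $G_{t,\iota_e+\iota_f}$ at $u_1$. For each task, different pairs $\{e,f\}$ involve different points of a free orbit. So $\nu$ is an onto affine function of $\theta$. It suffices to show that $\delta=0$ for almost every $\nu$.

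First consider the past windows. Fix, for each $j$, their partition by the value of $\delta_e^j$, and let $c_j$ now count its classes. The vectors $\delta$ with this pattern form an open set of dimension $\sum_jk_j(c_j-1)$.

For $j\in A_t$, each window differs from at least $c_j-1$ others in factor $j$. So at least $\frac m2\max_{j\in A_t}(c_j-1)$ pairs have $\delta_e^t\ne\delta_f^t$. Each such pair imposes a nontrivial equation on its own $\nu_{t,ef}$. By (17) and Lemma A, almost every $\nu$ admits only $\delta_1=\dots=\delta_m=0$.

Next, suppose that $\delta_\star$ is nonzero exactly on a nonempty set $J$ of factors. It has $k(J)$ parameters and imposes $m\,n_D(J)>k(J)$ independent equations on $\nu$. Lemma A excludes this too.

*Step 4: the error bound.* Let $\Delta(u)$ collect the differences of the two sides of (16). The search set confines $u$ to a compact set. On that set, $\Delta$ has one zero, and its derivative there is injective. Hence there is $c_0>0$ with

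$$\|\Delta(u)\|_\infty\ge c_0\max_e\|u_e-u_1\|$$

throughout the set.

True stand-ins have estimated objective at most $2\varepsilon$. The chosen inputs thus have estimated objective at most $3\varepsilon$, and so $\|\Delta\|_\infty\le5\varepsilon$. It follows that $\|u_\star-u_1\|\le5\varepsilon/c_0$.

Finally, $\mu_{t,1}(x_\star)=G_{t,\iota_1}(u_\star)$ and $\mu_{t,\star}(x)=G_{t,\iota_1}(u_1)$. If $K$ is a common Lipschitz constant of the maps $G_{t,\iota_1}$ on the compact set, the error is at most $(1+5K/c_0)\,\varepsilon$. □
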